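# One Consumer Characteristic Is Enough: Identification and Rate-Optimal Estimation of Nonparametric Demand with Micro Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry and Haile (2024) identify a nonparametric demand system for $J$ products from price instruments and at least $J$ continuous consumer characteristics. Grigorian (2026) estimates their model consistently after imposing a logit link. This paper removes both restrictions. Under a support condition on the demand shocks, price instruments guarantee identification if and only if the consumer index is non-lattice. One continuous characteristic can therefore suffice for any number of products. With discrete characteristics, $J+2$ consumer types generically suffice and $J+1$ do not. A quantitative version of the argument yields a uniformly consistent estimator with an unknown link. With a continuous characteristic and at least as many consumers per market as there are markets, it attains the minimax rate of a $J$-dimensional nonparametric IV regression. That rate cannot be improved even if the link is known to be logit. Under stronger conditions, average price elasticities have a root-$T$ asymptotically normal estimator.

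## 1. Introduction

Consumers who share a market share its prices and demand shocks, so differences in their choices reveal the shape of demand without instruments. Berry and Haile (2024) use this fact to dispense with the instruments for quantities that market-level data require. In exchange, their theorem asks for as many continuous consumer characteristics as there are products. Few data sets meet that requirement, and the theorem supplies no estimator. This paper determines how much consumer variation is needed and how accurately demand can then be estimated.

I study their model,
$$
E[Q_{it}\mid Z_{it},\mathcal M_t]=\sigma_0\big(g_0(Z_{it})+h_t,\;P_t\big),\qquad E[h_t\mid W_t]=0 .
$$
Here $Q_{it}\in\{0,1\}^J$ records the choice of consumer $i$ in market $t$, and $Z_{it}$ her characteristics. The market environment $\mathcal M_t$ includes prices $P_t$, instruments $W_t$ and unobserved shocks $h_t\in\mathbb R^J$. Both the index $g_0$ and the link $\sigma_0$ are unknown.

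Grigorian (2026) takes $\sigma_0(u,p)$ to be the logit map evaluated at $u+\psi_0(p)$, and proves uniform consistency of a profiled sieve estimator. He leaves open the unknown link, convergence rates and inference. His simulations use one characteristic for two products, which violates the Berry–Haile condition, and he justifies this by the link being known. I show that the link need not be known.

There are three main results.

1. **Identification.** Call $g_0$ *non-lattice* if its values do not lie on a family of equally spaced parallel hyperplanes. Demand is identified when $g_0$ is non-lattice. Otherwise identification fails even with randomly assigned prices (Theorem 4.3). The dimension of $Z_{it}$ plays no role.

2. **Estimation.** A two-step estimator is uniformly consistent whenever the number of markets $T$ and the number of consumers per market $n$ both grow. With one continuous characteristic and $n\ge T$, it recovers market-specific counterfactual demand at the rate
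$$
T^{-\beta/(2\beta+2\alpha+J)},
$$
where $\beta>J$ is the smoothness and $\alpha$ is the degree of ill-posedness of the price instruments (Theorem 6.7). No estimator does better, even given the logit link, the index and the market intercepts (Theorem 6.8).

3. **Inference.** Under a standard range condition and with large enough $n$, average price elasticities have a $\sqrt T$-consistent, asymptotically normal estimator (Theorem 6.10).

The main difficulty is to make identification stable. With a scalar characteristic, each market reveals only a noisy curve in a $J$-dimensional space of shares. Theorem 6.5 shows that these curves determine the link, up to an affine change of the index, with no loss in the order of the error. With finitely many types there is a polynomial loss, and I find its generic exponent.

The paper relates to three literatures. The first concerns nonparametric demand. With market-level data, inverse demand has $2J$ endogenous arguments (Berry and Haile, 2014). Compiani (2022) and Monardo (2026) develop estimators for that setting, and Borusyak, Chen, Hull and Lei (2025) allow endogenous characteristics. For micro data, the supplement to Berry and Haile (2024) accommodates discrete or low-dimensional characteristics by placing more structure on demand. Chen (2025) restates the model as parallel trends after an unknown transformation, keeping a $J$-dimensional characteristic. I work with that same functional equation. I know of no earlier consistency result for the model with an unknown link.

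The second concerns identification through functional equations. Torgovitsky (2015) and D'Haultfœuille and Février (2015) iterate finitely many observed transformations to identify triangular models. The use of dense orbits for discrete variation comes from the latter paper. Ahuja, Hartford and Bengio (2022) study a noiseless equation like mine in representation learning, under analyticity and a further restriction on the candidate solutions. Theorem 6.5 is a stability result in the tradition of Hyers (1941), here in mean square and with one argument confined to a curve or a finite set.

The third concerns nonparametric IV. My price-side step follows Newey and Powell (2003). Its rate analysis and lower bound follow Hall and Horowitz (2005), Blundell, Chen and Kristensen (2007), and Chen and Reiss (2011). The inference result combines the range condition of Severini and Tripathi (2012) with balancing weights as in Hirshberg and Wager (2021); see also Bennett et al. (2022). The contribution on this side is to reduce the unknown-link problem to one those methods can solve.

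Section 2 gives the idea, Section 3 the model and Section 4 the identification results. Section 5 defines the estimator, Section 6 gives its asymptotic theory, and Section 7 concludes. Proofs are in the appendices.

## 2. Motivation

Suppose $z$ is scalar and everything is smooth. Fix a price and normalize $g_0(z^0)=0$. A rival model with index $\tilde g$ that fits the same data defines a change of coordinates $f$ with
$$
f(g_0(z)+h)=\tilde g(z)+f(h).
$$
Differentiating in $h$ gives $Df(g_0(z)+h)=Df(h)$. Differentiating in $z$ then gives
$$
Df(h)\,\partial_zg_0(z)=\partial_z\tilde g(z)\qquad\text{for all }z,h .
$$
The same matrix $Df(h)$ appears at every $z$. The $J$ directions needed to determine it can therefore be collected from different points of a single curve. If the tangents of $g_0$ span $\mathbb R^J$, then $f$ is affine, and price instruments determine its intercept.

Spatial demand is a leading example. Let consumers live in a connected open region of the plane, and let utility fall linearly with distance to $J$ hospitals or stores at distinct locations $x_1,\dots,x_J$. As Berry and Haile observe, the $J$ distances trace out only a two-dimensional surface. That surface, however, lies in no hyperplane. If $\sum_j\omega_j|z-x_j|$ were constant on an open set, analytic continuation would make it constant everywhere, and the kink at $x_j$ would force $\omega_j=0$. Location alone thus provides enough micro variation for any $J$.

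## 3. Model

Market $t$ has environment $\mathcal M_t=(P_t,W_t,h_t,F_t)$, with $P_t\in\mathcal P\subseteq\mathbb R^J$. The distribution $F_t$ of consumer characteristics has support $\mathcal Z\subseteq\mathbb R^d$ and may depend on the shocks, so consumers may sort across markets. A prime denotes a transpose and $\mathbb B(x,r)$ an open ball.

I condition on non-price product characteristics $X_t$ and suppress them. The identification results apply at each value of $X_t$. The estimation results apply as stated when $X_t$ is constant, and cell by cell when it takes finitely many values.

**Assumption 3.1 (Index structure).** Choice probabilities are $s_t(z)=\sigma_0(g_0(z)+h_t,P_t)$. The maps $g_0:\mathcal Z\to\mathbb R^J$ and $\sigma_0:\mathbb R^J\times\mathcal P\to[0,1]^J$ are continuous, each $\sigma_0(\cdot,p)$ is injective, and $g_0(z^0)=0$ at a baseline $z^0$.

Injectivity of the link follows from connected substitutes (Berry, Gandhi and Haile, 2013). The index need not be injective or differentiable.

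**Assumption 3.2 (Support).** For almost every $p$, the support of $h_t$ given $P_t=p$ is the closure of a connected open set $H_p$. Either $\mathcal Z$ is connected, or $H_p=\mathbb R^J$ for almost every $p$.

When $\mathcal Z$ is connected, the sets $H_p$ may be arbitrarily small. The assumption does require the shocks to vary in all $J$ directions at almost every price. I do not claim that it is implied by the support conditions of Berry and Haile.

**Assumption 3.3 (Price instruments).** The shock is integrable and $E[h_t\mid W_t]=0$. For integrable $c(P_t)$, $E[c(P_t)\mid W_t]=0$ implies $c(P_t)=0$ almost surely.

The target is counterfactual demand in market $t$,
$$
S_t(z,p):=\sigma_0(g_0(z)+h_t,p),
$$
at the prices $p$ for which $h_t\in\overline{H_p}$. It determines elasticities, diversion ratios and markups.

## 4. Identification

As in Berry and Haile (2024), the law of $(s_t(\cdot),P_t,W_t)$ is treated as known. A *rival* is a pair $(\tilde\sigma,\tilde g)$ with the properties in Assumption 3.1 such that $s_t(\cdot)=\tilde\sigma(\tilde g(\cdot)+\tilde h_t,P_t)$ almost surely. Its shock $\tilde h_t$ is determined by inverting this equation at $z^0$. A rival is *admissible* if $\tilde h_t$ is integrable and $E[\tilde h_t\mid W_t]=0$.

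Demand is *identified* if every admissible rival satisfies $\tilde\sigma(\tilde g(z)+\tilde h_t,p)=S_t(z,p)$ for all $z$, for almost every pair of a market and an independently drawn price $p$ with $h_t\in\overline{H_p}$.

**Definition 4.1.** The index is *non-lattice* if there is no $\omega\neq0$ such that $\omega'g_0(z)\in\mathbb Z$ for all $z\in\mathcal Z$.

By Kronecker's theorem, this holds exactly when $g_0(\mathcal Z)$ generates a dense additive subgroup of $\mathbb R^J$.

### 4.1 Within-market Identification

**Proposition 4.2.** Let Assumptions 3.1 and 3.2 hold and let $g_0$ be non-lattice. For every rival there are a nonsingular matrix $A$ and a function $c$ such that
$$
\tilde g=Ag_0,\qquad \tilde h_t=Ah_t+c(P_t)\ \text{ a.s.},\qquad \tilde\sigma(Au+c(p),p)=\sigma_0(u,p),
$$
where the last equality holds for almost every $p$ and all $u\in g_0(\mathcal Z)+\overline{H_p}$.

*Proof.* See Appendix A.

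The matrix $A$ is a choice of units. Only the shift $c(p)$ is left for the instruments to determine, just as in the logit model.

### 4.2 Price-side Identification

**Theorem 4.3 (Identification of demand).** Let Assumptions 3.1–3.3 hold.

(i) If $g_0$ is non-lattice, demand is identified.

(ii) If $g_0$ is lattice, and $W_t=P_t$ is nondegenerate and independent of $h_t$, then demand is not identified, whatever the true link.

**Corollary 4.4.** If $\mathcal Z$ is connected, $g_0$ is non-lattice exactly when its $J$ components are linearly independent functions. If $\mathcal Z$ has $M$ points, $g_0$ is always lattice when $M\le J+1$, and is non-lattice for Lebesgue-almost all index values when $M\ge J+2$.

*Proof of Theorem 4.3 and Corollary 4.4.* See Appendix A.

Two concerns arise in applications. The available characteristic may be income, which also shifts price sensitivity. Or it may be binary, in which case the index at a fixed $X_t$ is lattice. The argument covers standard specifications of both kinds. In each part below, rivals have the stated form and satisfy the stated moment condition.

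**Proposition 4.5.** Demand is identified in each of the following variants of the model.

(i) The index is $g_0(z)+\pi_0(z)p$, where $\pi_0$ is an unknown continuous scalar function with $\pi_0(z^0)=0$. The set $\mathcal Z$ is connected, the $J+1$ components of $(g_0,\pi_0)$ are linearly independent, $P_t$ has a density, and Assumptions 3.2 and 3.3 hold.

(ii) Characteristics $X_t$ enter only through a continuous index $g_0(z,x)$, with $g_0(z^0,\cdot)=0$, which is non-lattice as a function of $(z,x)$. The vector $(P_t,X_t,h_t)$ has a positive density on $\mathcal P\times\mathcal X\times\mathbb R^J$, with $\mathcal X$ open. Also $E[h_t\mid W_t,X_t]=E[h_t\mid X_t]$, and $(P_t,X_t)$ is complete given $(W_t,X_t)$.

*Proof.* See Appendix A.

Part (ii) covers two consumer types with $g_{0j}(z,x)=bzx_j$ and $b\ne0$. It allows $X_t$ to be endogenous.

## 5. Estimation

### 5.1 Function Spaces

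From now on $\mathcal P=[0,1]^J$, the set $\mathcal Z$ is a cube or is finite, and $\lambda$ is the uniform distribution on $\mathcal Z$. Let $\|\cdot\|_\beta$ be the Hölder norm of order $\beta$. It bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of the highest ones. On a finite set it is the sup norm.

Fix $\beta>J$ and constants $B,R$. Let $\mathcal G$ be the set of $g:\mathcal Z\to\mathbb R^J$ with $\|g\|_\beta\le B$ and $|g|\le R$. Let $\mathcal S$ be the set of $\sigma:\mathbb R^J\times\mathcal P\to[0,1]^J$ with $\|\sigma\|_\beta\le B$ for which some $\delta:[0,1]^J\times\mathcal P\to\mathbb R^J$ satisfies
$$
\|\delta\|_\beta\le B,\qquad \delta(\sigma(u,p),p)=u\quad\text{for }|u|\le2R .
$$
For large $B$, this class contains the logit link with a smooth price term, and mixed logit links with bounded random coefficients.

### 5.2 Micro Block

Put $N=nT$ and
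$$
\epsilon:=\Big(\frac{\log n}{n}\Big)^{1/2}+\Big(\frac{\log T}{T}\Big)^{\beta/(2J)} .
$$
Let $(\hat\sigma,\hat g,\hat a_1,\dots,\hat a_T)$ minimize, to within $\epsilon^2$,
$$
\frac1N\sum_{t=1}^T\sum_{i=1}^n\big|Q_{it}-\sigma(g(Z_{it})+a_t,P_t)\big|^2
$$
over $\sigma\in\mathcal S$, $g\in\mathcal G$ and $|a_t|\le R$. Write $\hat s_t(z)=\hat\sigma(\hat g(z)+\hat a_t,P_t)$. As in Grigorian (2026), the intercepts can be profiled market by market. No normalization is imposed.

### 5.3 Price-side Block

Let $q^K=(q_1,\dots,q_K)'$ be basis functions of the instruments. Define
$$
\hat\psi\in\arg\min_{\|\psi\|_\beta\le B_1}\Big|\frac1T\sum_{t=1}^Tq^K(W_t)\otimes\{\hat a_t-\psi(P_t)\}\Big| ,
$$
where $B_1$ is a sufficiently large constant depending only on $(B,\beta,J)$. The estimated shocks and demand are
$$
\hat h_t=\hat a_t-\hat\psi(P_t),\qquad \hat S_t(z,p)=\hat\sigma\big(\hat g(z)+\hat\psi(p)+\hat h_t,\;p\big).
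$$

## 6. Consistency, Rates and Inference

Assumptions 3.1 and 3.3 are maintained throughout this section.

**Assumption 6.1 (Sampling).** Markets are i.i.d. Given $\mathcal M_t$, the $n$ consumers are i.i.d. with $Z_{it}\sim F_t$, and $F_t\ge c_0\lambda$ for a constant $c_0>0$. Both $n$ and $T$ tend to infinity.

**Assumption 6.2 (Smoothness and design).**

(i) $\sigma_0\in\mathcal S$ and $g_0\in\mathcal G$.

(ii) Each $H_p$ is convex, is a union of open balls of radius $r_0$, and satisfies $\mathbb B(0,r_0)\subseteq H_p\subseteq\mathbb B(0,R)$. The map $p\mapsto H_p$ is Lipschitz in Hausdorff distance. The pair $(h_t,P_t)$ takes values in $\Omega:=\{(h,p):h\in H_p\}$, where it has a density bounded above and away from zero.

(iii) The $q_k$ have dense span in $L^2(W_t)$, the eigenvalues of $E[q^Kq^{K\prime}]$ are bounded above, and $\sup_w|q^K(w)|^2\le CK$. Also $K\to\infty$ and $K\log K/T\to0$.

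The sets $H_p$ are unknown, and the estimator does not use them.

For vectors $v_1,\dots,v_m$ spanning $\mathbb R^J$, define
$$
V=\max_j|v_j|,\qquad c_v=\min_{|e|=1}\max_j|v_j'e|. \tag{6.1}
$$

**Assumption 6.3 (Micro variation).** The index is non-lattice, and one of the following holds.

(C) $\mathcal Z=[0,1]^d$ with $1\le d\le2J$. Set $\kappa=1$.

(F) $\mathcal Z$ has $M=m+1$ points, with index values $0,v_1,\dots,v_m$, and $r_0\ge MV+V^2/c_v$. For some $\nu>0$ and all $x\in(0,1]$, each point of $\mathbb B(0,V)$ is within distance $x$ of an integer combination $\sum_jn_jv_j$ with $\sum_j|n_j|\le Cx^{-\nu}$. Set $\kappa=\beta/(\beta+\nu)$.

Case (C) includes a scalar characteristic as well as the Berry–Haile case $d=J$. In case (F), the bound on $r_0$ replaces full support. The approximation property in (F) is generic.

**Proposition 6.4.** Let $M\ge J+2$ and $\nu_0=J/(M-J-1)$. For Lebesgue-almost all $(v_1,\dots,v_m)$, the approximation property in (F) holds for every $\nu>\nu_0$.

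*Proof.* See Appendix B.

### 6.1 Stability of the Micro Block

**Theorem 6.5 (Stability).** Let Assumption 6.3 hold. Let $H\subseteq\mathbb B(0,R)$ be convex and a union of open balls of radius $r_0$. Let $f,l:\mathbb R^J\to\mathbb R$ and $k:\mathcal Z\to\mathbb R$ be continuous, with $\|f\|_\infty,\|k\|_\infty,\|l\|_\beta\le B_1$. Put
$$
\zeta^2=\int_{\mathcal Z}\int_H\{f(g_0(z)+h)-k(z)-l(h)\}^2\,dh\,d\lambda(z).
$$
If $Ag_0+b$ is the least-squares affine fit to $k$ under $\lambda$, then
$$
\|k-Ag_0-b\|_{L^2(\lambda)}+\min_c\|l(h)-Ah-c\|_{L^2(H)}\le C\zeta^\kappa ,
$$
where $C$ does not depend on $(f,k,l,H)$. In case (F), the inequality is false for every exponent larger than $\beta/(\beta+\nu_0)$.

*Proof.* See Appendix B.

A single continuous characteristic thus makes the micro problem well posed. With $M$ generic types, its degree of ill-posedness is $J/(M-J-1)$.

**Proposition 6.6 (Micro block).** Under Assumptions 6.1–6.3, there are a bounded random matrix $\hat A$, a random vector $\hat b$ and a random function $\psi_T$ with $\|\psi_T\|_\beta\le B_1$ such that the following holds. With
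$$
e_t:=\hat a_t-\hat Ah_t-\psi_T(P_t),\qquad G(z,h,p):=\hat\sigma(\hat g(z)+\hat Ah+\psi_T(p),p)-\sigma_0(g_0(z)+h,p),
$$
we have
$$
\|\hat g-\hat Ag_0-\hat b\|_{L^2(\lambda)}^2+\frac1T\sum_t|e_t|^2+\int_{\mathcal Z}\int_\Omega|G|^2=O_p(\epsilon^{2\kappa}).
$$

*Proof.* See Appendix C.

Up to the error $e_t$, the fitted intercepts obey the IV regression $\hat a_t=\psi_T(P_t)+\hat Ah_t$. In case (C), that error is $o_p(T^{-1/2})$ in root mean square once $T\log n/n\to0$.

### 6.2 Uniform Consistency and the Minimax Rate

I measure the error in counterfactual demand by
$$
\mathcal L^2=\frac1T\sum_{t=1}^T\int_{\mathcal P}\int_{\mathcal Z}\mathbf 1\{h_t\in H_p\}\,|\hat S_t(z,p)-S_t(z,p)|^2\,d\lambda(z)\,dp .
$$
The instruments have *degree of ill-posedness at most $\alpha$* if, for all $K$ and all scalar functions $\Delta$,
$$
\|\Delta\|_{L^2(\mathcal P)}\le C\big\{K^{\alpha/J}\,|E[q^K(W_t)\Delta(P_t)]|+K^{-\beta/J}\|\Delta\|_\beta\big\}. \tag{6.2}
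$$
This combines the usual bound on the sieve measure of ill-posedness with the usual approximation bound.

**Theorem 6.7 (Consistency and rate).** Let Assumptions 6.1–6.3 hold.

(i) The function $\hat\sigma(\hat g(z)+\hat\psi(p)+\hat Ah,p)-\sigma_0(g_0(z)+h,p)$ and its first derivatives in $(h,p)$ converge to zero in probability, uniformly on $\mathcal Z\times\Omega$. Moreover, $\hat A^{-1}$ exists and is bounded with probability tending to one, and
$$
\|\hat g-\hat Ag_0-\hat b\|_\infty+\frac1T\sum_t|\hat h_t-\hat Ah_t|^2+\mathcal L=o_p(1).
$$

(ii) Under (6.2),
$$
\mathcal L=O_p\big(K^{\alpha/J}\{\sqrt{K/T}+\epsilon^\kappa\}+K^{-\beta/J}\big).
$$
In particular, if $\kappa\beta\ge J$, $n\ge T^{1/\kappa}$ and $K\asymp T^{J/(2\beta+2\alpha+J)}$, then
$$
\mathcal L=O_p\big(T^{-\beta/(2\beta+2\alpha+J)}\big).
$$
These bounds are uniform over the data-generating processes that satisfy the assumptions with the same $g_0$ and the same constants.

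*Proof.* See Appendix D.

The lower bound uses the converse of (6.2). The degree of ill-posedness is *at least $\alpha$* if there is a nonzero $\phi$, compactly supported in $(0,1)^J$ with $\int\phi=0$ and $\|\phi\|_\beta<\infty$, such that for every dyadic integer $k$,
$$
E\big[E[\Delta(P_t)\mid W_t]^2\big]\le Ck^{-2\alpha}\|\Delta\|_{L^2(\mathcal P)}^2\quad\text{for }\Delta\in\operatorname{span}\{\phi(k\,\cdot-\,i):i\in\{0,\dots,k-1\}^J\}. \tag{6.3}
$$

**Theorem 6.8 (Lower bound).** Fix $g_0$ and a law of $(P_t,W_t)$ compatible with the assumptions and satisfying (6.3). Let $R\ge3r_0$, and let the remaining upper bounds in Assumptions 6.1 and 6.2 be large enough and the lower bounds small enough. There is $c>0$ such that, for any sequence $n$,
$$
\liminf_{T\to\infty}\ \inf_{\hat S}\ \sup\ \Pr\big(\mathcal L\ge c\,T^{-\beta/(2\beta+2\alpha+J)}\big)>0 ,
$$
where the supremum is over the data-generating processes satisfying the assumptions. This remains true if $g_0$ is known, the link is known to be the logit map evaluated at $u+\psi(p)$, and the intercepts $h_t+\psi(P_t)$ are observed.

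*Proof.* See Appendix D.

### 6.3 Average Elasticities

Fix a price coordinate and let $\partial$ denote the derivative with respect to it. For a known Lipschitz weight $w(s,p)\in\mathbb R^J$, the target is $\mu_0=E[D_t]$, where
$$
D_t=\int w(s_t(z),P_t)'\,\partial S_t(z,P_t)\,d\lambda,\qquad \Gamma_t=\int\partial_u\sigma_0(g_0(z)+h_t,P_t)'\,w(s_t(z),P_t)\,d\lambda .
$$
Weighted average own- and cross-price elasticities have this form when shares are bounded away from zero. Define $\hat D_t$ and $\hat\Gamma_t$ by substituting $\hat s_t$, $\hat S_t$ and $\partial_u\hat\sigma(\hat g(z)+\hat a_t,P_t)$.

**Assumption 6.9.** (i) $\epsilon^{\kappa(1-1/\beta)}=o(T^{-1/2})$. (ii) $W_t\in[0,1]^{d_w}$, and there is an almost surely unique bounded $\varphi_0$ with
$$
E[\Gamma_t'\,\partial\psi(P_t)]=E[\varphi_0(W_t)'\psi(P_t)]\qquad\text{for all }\psi\in C^1 .
$$
It satisfies $\|\varphi_0\|_\gamma<\infty$ for some $\gamma>d_w/2$.

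In case (C), part (i) says that $\beta>J+1$ and $n/\log n\gg T^{\beta/(\beta-1)}$. Part (ii) is a smooth version of the Severini–Tripathi range condition.

Let $\hat\varphi$ minimize
$$
I(\varphi)=\sup_{\|\psi\|_{J+1}\le1}\Big|\frac1T\sum_t\{\hat\Gamma_t'\,\partial\psi(P_t)-\varphi(W_t)'\psi(P_t)\}\Big|
$$
over $\|\varphi\|_\gamma\le B_2$, for a sufficiently large constant $B_2$. Set
$$
\hat\mu=\frac1T\sum_t\{\hat D_t+\hat\varphi(W_t)'\hat h_t\}.
$$

**Theorem 6.10 (Asymptotic normality).** Under Assumptions 6.1–6.3 and 6.9,
$$
\sqrt T(\hat\mu-\mu_0)\to_d N\big(0,\operatorname{Var}\{D_t+\varphi_0(W_t)'h_t\}\big).
$$
The sample variance of the summands in $\hat\mu$ is consistent for the asymptotic variance.

*Proof.* See Appendix E.

The theorem does not use (6.2). Estimating the link and the $JT$ intercepts contributes neither bias nor variance to the limit.

## 7. Conclusion

The value of micro data depends on the geometry of the consumer index, and one characteristic can do the work previously assigned to $J$. With a continuous characteristic and enough consumers, dropping the logit link does not slow the optimal rate.

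Several limitations remain. The constants deteriorate as the index approaches a hyperplane, so a nearly linear scalar index will be weakly informative in practice. The micro block is a nonconvex problem, and I have not studied its computation or its finite-sample behavior. The conditions on $n$ are sufficient, and I do not show that they are necessary. Finally, Theorem 6.8 shows that the curse of dimensionality in prices cannot be avoided without further restrictions.

## Appendix A. Identification Proofs

### Proof of Proposition 4.2

Fix $p$ and let $U=\{u:\sigma_0(u,p)\in\tilde\sigma(\mathbb R^J,p)\}$. By invariance of domain, $U$ is open and $f=\tilde\sigma(\cdot,p)^{-1}\circ\sigma_0(\cdot,p)$ is continuous and injective on it. Continuity of the two links gives a closedness property:

$(*)$ If $u_i\in U$, $u_i\to u$, and $f(u_i)$ converges, then $u\in U$.

For almost every $p$, the definition of a rival shows that a dense set of $h\in H_p$ lie in $U$ and satisfy
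$$
\sigma_0(g_0(z)+h,p)=\tilde\sigma(\tilde g(z)+f(h),p)\qquad\text{for all }z. \tag{A.1}
$$
By continuity, (A.1) holds on all of $H_p\cap U$. Call $v=g_0(z)-g_0(\bar z)$ a *difference*. If $h$ and $h+v$ lie in $H_p\cap U$, the left side of (A.1) is the same at $(z,h)$ and at $(\bar z,h+v)$. Hence
$$
f(h+v)-f(h)=\tilde g(z)-\tilde g(\bar z). \tag{A.2}
$$

*Case 1: $H_p=\mathbb R^J$.* The set $U$ is dense, and (A.1) gives $U+g_0(z)\subseteq U$. Given $u\in U$, take $h_i\in U$ with $h_i\to u-g_0(z)$. Then $f(h_i)=f(h_i+g_0(z))-\tilde g(z)$ converges, so $u-g_0(z)\in U$ by $(*)$. Thus the open set $U$ is invariant under a dense subgroup, and $U=\mathbb R^J$.

By (A.2), the Jacobian of any mollification of $f$ has a dense group of periods, so it is constant. Therefore $f(u)=Au+c$, and (A.2) gives $\tilde g=Ag_0$.

*Case 2: $\mathcal Z$ connected.* Take a ball in $H_p\cap U$. On a smaller concentric ball $O$, let $Y$ be the Jacobian of a mollification of $f$. By (A.2), $Y(h+v)=Y(h)$ whenever $v$ is a difference and $h,h+v\in O$. Let $L$ be the subspace of directions along which the derivative of $Y$ vanishes throughout $O$.

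I claim that all sufficiently small differences lie in $L$. Otherwise there are differences $v_i\to0$ whose projections $w_i$ on $L^\perp$ are nonzero. Along a subsequence, $w_i/|w_i|\to e\in L^\perp$. For each $h\in O$ and large $i$,
$$
Y(h+w_i)=Y(h+v_i)=Y(h).
$$
So $\partial_eY(h)=0$ for all $h\in O$. This puts the unit vector $e$ in $L$, a contradiction.

The projection of $g_0$ on $L^\perp$ is therefore locally constant on $\mathcal Z$, and hence zero. As $g_0$ is non-lattice, $L=\mathbb R^J$. Letting the mollifier shrink shows that $f(u)=Au+c$ on the ball. By (A.2), $\tilde g-Ag_0$ is locally constant, so $\tilde g=Ag_0$.

Since $g_0(\mathcal Z)$ spans $\mathbb R^J$, this determines $A$, which is therefore the same on every ball. Thus $f(u)-Au$ is constant on each component of $H_p\cap U$. By $(*)$, each component is closed in $H_p$, so it equals $H_p$.

*Conclusion.* In both cases $\tilde g=Ag_0$, so $A$ does not depend on $p$. It is nonsingular because $f$ is injective. Substituting $f(h)=Ah+c(p)$ in (A.1) and passing to $\overline{H_p}$ proves the proposition. ∎

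### Proof of Theorem 4.3

(i) For an admissible rival, $c(P_t)=\tilde h_t-Ah_t$ is integrable and has mean zero given $W_t$. By completeness, $c=0$ almost everywhere. Hence
$$
\tilde\sigma(\tilde g(z)+\tilde h_t,p)=\tilde\sigma(A\{g_0(z)+h_t\},p)=S_t(z,p).
$$

(ii) Take $\omega\ne0$ with $\omega'g_0(z)\in\mathbb Z$ for all $z$. Take a smooth $\chi$ with values in $[0,1]$ such that $\chi(P_t)$ is nondegenerate. With $\bar m=E\sin(2\pi\omega'h_t)$, define
$$
f_p(u)=u+\tau\chi(p)\{\sin(2\pi\omega'u)-\bar m\}\,\omega,\qquad 0<2\pi\tau|\omega|^2<1 .
$$
Each $f_p$ is a diffeomorphism of $\mathbb R^J$, and $f_p(g_0(z)+h)=g_0(z)+f_p(h)$. Set $\tilde g=g_0$, $\tilde\sigma(u,p)=\sigma_0(f_p^{-1}(u),p)$ and $\tilde h_t=f_{P_t}(h_t)$. This is a rival, and independence gives $E[\tilde h_t\mid W_t]=0$.

Its prediction at price $p$ is $\sigma_0(g_0(z)+f_p^{-1}(f_{P_t}(h_t)),p)$. This equals $S_t(z,p)$ only if
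$$
\{\chi(P_t)-\chi(p)\}\{\sin(2\pi\omega'h_t)-\bar m\}=0 .
$$
The support of $h_t$ has interior, so this fails with positive probability. ∎

### Proof of Corollary 4.4

On a connected set, a continuous integer-valued function that vanishes at $z^0$ is zero. This gives the first claim.

If $M\le J+1$, the nonbaseline index values either fail to span $\mathbb R^J$ or form a basis. An orthogonal vector or a dual basis vector then serves as $\omega$.

If $M\ge J+2$, then for almost all values, $v_1,\dots,v_J$ form a basis and $v_{J+1}=\sum_j\theta_jv_j$ with $1,\theta_1,\dots,\theta_J$ linearly independent over $\mathbb Q$. Integrality of $\omega'v_1,\dots,\omega'v_{J+1}$ then forces $\omega=0$. ∎

### Proof of Proposition 4.5

(i) For each $p$, the components of $g_0+\pi_0p$ are linearly independent. Case 2 above gives, for almost every $p$, that $f(h)=A_ph+c(p)$ and $\tilde g+\tilde\pi p=A_p(g_0+\pi_0p)$.

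Comparing two such prices shows that $\tilde\pi$, and hence $\tilde g$, is a linear function of $(g_0,\pi_0)$. Let $\mathsf M$ be the matrix mapping $(g_0,\pi_0)$ to $(\tilde g,\tilde\pi)$, with blocks $\mathsf M_{ij}$. By linear independence, $[I\ \ p]\,\mathsf M=A_p[I\ \ p]$. Multiplying on the right by $(-p',1)'$ gives
$$
\mathsf M_{12}+(\mathsf M_{22}I-\mathsf M_{11})p-(\mathsf M_{21}p)\,p=0
$$
on a set of positive Lebesgue measure. All coefficients of this polynomial vanish. Therefore $A_p=\mathsf M_{11}+p\,\mathsf M_{21}=\mathsf M_{22}I$ does not depend on $p$, and the proof of Theorem 4.3(i) applies.

(ii) Case 1 applies with $(z,x)$ in place of $z$, and gives $\tilde h_t=Ah_t+c(P_t)$. The moment condition and completeness give $c(P_t)=E[c(P_t)\mid X_t]$. Since $(P_t,X_t)$ has a positive density on a product set, $c$ is almost everywhere constant. Thus $\tilde\sigma(\tilde g+\tilde h_t,p)=\tilde\sigma(A\{g_0+h_t\}+c(p),p)=\sigma_0(g_0+h_t,p)$. ∎

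## Appendix B. Stability

In the remaining appendices, $C$ and $c$ denote positive constants that depend only on $g_0$ and the constants in the assumptions. Probabilities are outer probabilities where necessary.

### Proof of Theorem 6.5

Let $r(z,h)=f(g_0(z)+h)-k(z)-l(h)$ and $\zeta(z)=\|r(z,\cdot)\|_{L^2(H)}$. Put $\eta=\zeta^\kappa$, so that $\zeta\le C\eta$. Write $l_v(h)=l(h+v)-l(h)$.

For a difference $v=g_0(z)-g_0(\bar z)$, the function $f$ cancels from $r(z,h)-r(\bar z,h+v)$. This gives
$$
\big\|l_v-\{k(z)-k(\bar z)\}\big\|_{L^2(H\cap(H-v))}\le\zeta(z)+\zeta(\bar z). \tag{B.1}
$$

**Step 1: small increments of $l$ are nearly constant.** I construct radii $R_0\ge\varrho>0$ and spanning differences $v_1,\dots,v_m$, for each of which the right side of (B.1) is at most $C\zeta$. With $V,c_v$ as in (6.1), set
$$
R_1=V^2/c_v\ge V,\qquad H^0=\{h:\overline{\mathbb B}(h,R_0)\subseteq H\}.
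$$
The construction will give $c_v,\varrho\ge c$, $R_0+R_1\le r_0$, and
$$
\int_{|v|<\varrho}\min_{a\in\mathbb R}\|l_v-a\|_{L^2(H^0)}^2\,dv\le C\eta^2 . \tag{B.2}
$$

*Case (C).* The partial derivatives of $g_0$ at interior points span $\mathbb R^J$, since otherwise some $\omega'g_0$ would vanish identically. Choose interior points $z_j^*$ and coordinate directions $u_j$, $j\le J$, such that the matrix $\mathsf D$ with columns $\partial_{u_j}g_0(z_j^*)$ is nonsingular. Let $s$ be its smallest singular value.

Fix a small $\tau>0$. Averaging over $\mathbb B(z_j^*,\tau)$ yields points $z_j$ in these balls with
$$
\zeta(z_j)^2+\zeta(z_j+\tau u_j)^2+\int_{-\tau}^\tau\zeta(z_j+yu_j)^2\,dy\le C_\tau\zeta^2 .
$$
For $y\in[-\tau,\tau]^J$, put $\Phi(y)=\sum_j\{g_0(z_j+y_ju_j)-g_0(z_j)\}$. If $\tau$ is small, then $\|D\Phi-\mathsf D\|\le s/2$ on this cube, whichever $z_j$ were chosen. So $\Phi$ is bi-Lipschitz and its image contains $\mathbb B(0,\varrho)$, with $\varrho=s\tau/2$.

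All partial sums in $\Phi$ have length at most $R_0:=C\tau$, with $C$ independent of $\tau$. Adding the $J$ instances of (B.1) gives
$$
\min_a\|l_{\Phi(y)}-a\|_{L^2(H^0)}\le\sum_j\{\zeta(z_j+y_ju_j)+\zeta(z_j)\}.
$$
Squaring, integrating over $y$ and changing variables proves (B.2).

Take $m=J$ and $v_j=g_0(z_j+\tau u_j)-g_0(z_j)$. The matrix with columns $v_j/\tau$ is an average of values of $D\Phi$, so its smallest singular value is at least $s/2$. Hence $V$, $c_v$ and $R_1$ are all of order $\tau$. A small enough $\tau$, depending only on $g_0$ and $r_0$, ensures $R_0+R_1\le r_0$.

*Case (F).* Use the given $v_j$, with $R_0=MV$ and $\varrho=V/2$. Here $\zeta(z)\le\sqrt M\zeta$ for every $z$, and $R_0+R_1\le r_0$ by assumption. We may suppose $\zeta$ is small, since otherwise (B.2) is trivial.

Let $w=\sum_jn_jv_j$ satisfy $|w|\le V$. There is a path of $\sum_j|n_j|$ unit steps in $\mathbb Z^m$ from $0$ to $(n_j)$ that stays within sup-distance one of the segment joining them. Its image in $\mathbb R^J$ stays within $|w|+mV\le R_0$ of the origin. Adding (B.1) along this path gives
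$$
\min_a\|l_w-a\|_{L^2(H^0)}\le C\zeta\sum_j|n_j| .
$$

Fix finitely many points $y_i\in\mathbb B(0,1)$ that are unisolvent for polynomials of degree less than $\beta$. Unisolvence, with bounded interpolation weights, survives perturbations of some size $c_1>0$. For $|v|<\varrho$ and small $x$, Assumption 6.3 supplies integer combinations $w_i$ within $x$ of $v+(x/c_1)y_i$, each using at most $Cx^{-\nu}$ steps. They satisfy $|w_i|\le V$.

There are then weights $\theta_i$ with $\sum_i|\theta_i|\le C$ and $\sum_i\theta_i\Pi(w_i)=\Pi(v)$ for all such polynomials $\Pi$. By Taylor's theorem, $l_v=\sum_i\theta_il_{w_i}+O(x^\beta)$ uniformly. Hence
$$
\min_a\|l_v-a\|_{L^2(H^0)}\le C(x^{-\nu}\zeta+x^\beta).
$$
Taking $x=\zeta^{1/(\beta+\nu)}$, or letting $x\to0$ if $\zeta=0$, proves (B.2).

**Step 2: $l$ is nearly affine on $H^0$.** Let $\phi$ be a smooth probability density supported in $\mathbb B(0,\varrho)$, and let $\bar l(h)=\int\phi(v)l(h+v)\,dv$. Then
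$$
\bar l-l=\int\phi(v)\,l_v\,dv,\qquad\nabla\bar l=-\int\nabla\phi(v)\,l_v\,dv .
$$
By (B.2), both are within $C\eta$ of constants in $L^2(H^0)$. The set $H^0$ is convex, so its Poincaré constant is bounded in terms of its diameter. It follows that $\|l(h)-A_1h-c_2\|_{L^2(H^0)}\le C\eta$ for some $A_1,c_2$.

Subtract this affine function from $f$ and from $l$, and subtract $A_1g_0$ from $k$. The residual $r$ is unchanged. In Steps 3 and 4 we may therefore assume $\|l\|_{L^2(H^0)}\le C\eta$.

**Step 3: $k$ is nearly constant.** The set $H^0$ contains a ball of radius $R_1$. For $|v|\le R_1$, the set $H^0\cap(H^0-v)$ thus contains a ball of radius $R_1/2$. Restricting (B.1) to that ball gives
$$
|k(z)-k(\bar z)|\le C\{\eta+\zeta(z)+\zeta(\bar z)\}\qquad\text{if }|g_0(z)-g_0(\bar z)|\le R_1. \tag{B.3}
$$
In case (F), apply this with $\bar z=z^0$. In case (C), partition $\mathcal Z$ into a fixed number of cubes so small that (B.3) applies to points in the same or adjacent cubes, then square, integrate and chain across cubes. In both cases $\min_b\|k-b\|_{L^2(\lambda)}\le C\eta$. Also, by (B.1) and (B.3),
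$$
\|l_v\|_{L^2(H\cap(H-v))}\le C\eta\qquad\text{for }v\in\{\pm v_1,\dots,\pm v_m\}. \tag{B.4}
$$

**Step 4: the boundary layer.** Any $h\in H$ lies in a ball $\mathbb B(x,r_0)\subseteq H$, and $\mathbb B(x,R_1)\subseteq H^0$. If $|h-x|\ge R_1$, choose $v\in\{\pm v_j\}$ with $v'(x-h)\ge c_v|x-h|$. Then
$$
|h+v-x|^2\le|h-x|^2-2c_vR_1+V^2=|h-x|^2-V^2 .
$$
So $h$ reaches $H^0$ in at most $r_0^2/V^2$ such steps without leaving $H$.

Let $H^i$ be the set of points that do so in at most $i$ steps. By (B.4),
$$
\|l\|_{L^2(H^{i+1})}\le(2m+1)\|l\|_{L^2(H^i)}+C\eta .
$$
Iterating gives $\|l\|_{L^2(H)}\le C\eta$.

For the original functions, this proves the inequality with $A_1$ in place of $A$ and some constant in place of $b$. The covariance matrix of $g_0$ under $\lambda$ is nonsingular, so $|A-A_1|\le C\eta$. The stated inequality follows.

**Sharpness.** In case (F), relabel so that $v_1,\dots,v_J$ form a basis. By Dirichlet's theorem on linear forms, for each integer $X$ there is a nonzero $\omega$ in the dual lattice with $|\omega|\le CX$ and $\operatorname{dist}(\omega'v_j,\mathbb Z)\le X^{-\nu_0}$ for $j>J$. As $g_0$ is non-lattice, $|\omega|\to\infty$ with $X$.

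Take $k=0$ and $f(u)=l(u)=c|\omega|^{-\beta}\cos(2\pi\omega'u)$. Then $\zeta\le C|\omega|^{-\beta-\nu_0}$, while the distance of $l$ from the constants is of order $|\omega|^{-\beta}$. ∎

### Proof of Proposition 6.4

I use the following transference theorem (Cassels, 1957, Chapter V, Theorem VI), in which all distances are in the sup norm. Let $\Theta$ be a $J\times q$ matrix. Suppose no integer vector $a\ne0$ with $|a|<X$ has $\operatorname{dist}(\Theta a,\mathbb Z^J)<Y$. Then every point of $\mathbb R^J$ is within $LY$ of $\Theta a+\mathbb Z^J$ for some integer vector with $|a|\le LX$, where $L=(1+X^{-q}Y^{-J})/2$.

Use $v_1,\dots,v_J$ as coordinates, and let $\Theta$ collect the other $q=m-J$ vectors. By Borel–Cantelli, for almost every $\Theta$ and every $y>0$ there is $c>0$ such that $\operatorname{dist}(\Theta a,\mathbb Z^J)\ge c|a|^{-q/J-y}$ for all integer $a\ne0$.

Take $Y=cX^{-q/J-y}$, so that $L\le CX^{Jy}$. Each point of a bounded set is then within $CX^{-q/J+Jy}$ of an integer combination of the $v_j$ with coefficients of order $X^{1+Jy}$. As $y\to0$, the resulting exponent $(1+Jy)/(q/J-Jy)$ tends to $\nu_0$. ∎

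## Appendix C. The Micro Block

**Lemma C.1 (Fit).** $T^{-1}\sum_t\int|\hat s_t-s_t|^2\,d\lambda=O_p(\epsilon^2)$.

*Proof.* Consider the class of arrays $m=(m_t)_{t\le T}$ with $m_t(z)=\sigma(g(z)+a_t,P_t)$ over which the criterion is minimized. It contains the true array $s$. By the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) and $d\le2J$, its sup-norm entropy at scale $x$ is at most $C\{x^{-2J/\beta}+T\log(C/x)\}$.

Let $\|\cdot\|_N$ be the root mean square over the $N$ consumers, and put
$$
\mathbb G(m)=\frac1N\sum_{t,i}\{Q_{it}-s_t(Z_{it})\}'(m_t-s_t)(Z_{it}).
$$
The definition of the estimator gives $\|\hat s-s\|_N^2\le2\mathbb G(\hat s)+\epsilon^2$.

Given the markets and the characteristics, the choice errors are independent, centered and bounded. Since $\beta>J$, Dudley's inequality gives, for $\epsilon\le r\le C$,
$$
E\sup_{\|m-s\|_N\le r}|\mathbb G(m)|\le CN^{-1/2}\big\{r^{1-J/\beta}+r\sqrt{T\log(C/r)}\big\}\le C\epsilon r .
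$$
The last step uses $n\epsilon^2\ge\log n$ and $T\epsilon^{2J/\beta}\ge1$. Applying Markov's inequality on the shells $2^jL\epsilon<\|m-s\|_N\le2^{j+1}L\epsilon$ and summing gives $\Pr(\|\hat s-s\|_N>L\epsilon)\le C/L$ for $L\ge2$.

Now condition only on the markets, and let $\mu(m)=T^{-1}\sum_t\int|m_t-s_t|^2dF_t$. The class has a sup-norm $\epsilon$-net of log-cardinality at most $CN\epsilon^2$. For each net element, Chernoff's inequality gives
$$
\Pr\{\|m-s\|_N^2\le\mu(m)/2\}\le e^{-N\mu(m)/(8J)} .
$$
By a union bound, with probability tending to one every net element satisfies $\mu(m)\le2\|m-s\|_N^2+C\epsilon^2$. Apply this to the element nearest $\hat s$ and use $F_t\ge c_0\lambda$. ∎

The next lemma passes between the sampled markets and the population. It is a sampling inequality of the kind in Narcowich, Ward and Wendland (2005), with the random design handled as in Cohen, Davenport and Leviatan (2013). For a function $F$ of $(h,p)$, write
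$$
\|F\|_\Omega^2=\int_\Omega|F|^2,\qquad\|F\|_T^2=\frac1T\sum_t|F(h_t,P_t)|^2,\qquad\|F\|_\times^2=\frac1T\sum_t\int\mathbf 1\{h_t\in H_p\}|F(h_t,p)|^2dp .
$$

**Lemma C.2 (Sampling inequality).** With probability tending to one, simultaneously for all $F$ on $\mathbb R^J\times\mathcal P$ with $\|F\|_\beta\le1$ on $\mathbb B(0,R+1)\times\mathcal P$,
$$
\|F\|_\Omega+\|F\|_T+\|F\|_\times\le C\big(\min\{\|F\|_\Omega,\|F\|_T\}+\epsilon\big),\qquad\|\nabla F\|_T\le C(\|F\|_\Omega+\epsilon)^{1-1/\beta}.
$$

*Proof.* Tile $\mathbb R^J\times\mathcal P$ by dyadic cubes of small side $r$. Every cube $I$ that meets $\Omega$ lies within distance $Cr$ of a cube $I^*\subseteq\Omega$. Indeed, if $(h,p)\in\Omega$, convexity gives $\mathbb B((1-\tau)h,\tau r_0)\subseteq H_p$. By convexity and the Lipschitz property, the concentric ball of half that radius lies in $H_{\bar p}$ whenever $|\bar p-p|\le c\tau$. Now take $\tau=Cr$. Each $I^*$ is assigned to a bounded number of cubes $I$, and at most $Cr^{-2J}$ cubes meet $\Omega$.

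First take $r=\rho$, a dyadic number of order $C_0(\log T/T)^{1/(2J)}$, so that $\rho^\beta\le C\epsilon$. For $C_0$ large, the following hold with probability tending to one:

- every cube contains at most $CT\rho^{2J}$ sampled markets;
- $\|\mathbf 1_{I^*}\Pi\|_T^2\ge c\int_{I^*}\Pi^2$ for every cube $I^*\subseteq\Omega$ and every polynomial $\Pi$ of degree less than $\beta$.

The first follows from Chernoff's inequality. For the second, an orthonormal polynomial basis on $I^*$ has squared length at most $C\rho^{-2J}$ and population Gram matrix at least $c$ times the identity. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) bounds the failure probability by $Ce^{-cT\rho^{2J}}\le CT^{-2}$ per cube, and there are at most $CT$ cubes.

Near $I$ and $I^*$, the function $F$ is within $C\rho^\beta$ of a Taylor polynomial. Equivalence of norms on polynomials, after rescaling, therefore gives
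$$
\rho^{2J}\sup_I|F|^2\le C\min\Big\{\int_{I^*}|F|^2,\ \|\mathbf 1_{I^*}F\|_T^2\Big\}+C\rho^{2J+2\beta}.
$$
The measure behind each of the three norms gives mass at most $C\rho^{2J}$ to each cube. Summing over $I$ proves the first inequality.

For small dyadic $r\ge\rho$, the same Taylor argument gives $r^{2J}\sup_I|\nabla F|^2\le Cr^{-2}\int_{I^*}|F|^2+Cr^{2J+2\beta-2}$. Hence $\|\nabla F\|_T\le C(r^{-1}\|F\|_\Omega+r^{\beta-1})$. Take $r\asymp(\|F\|_\Omega+\epsilon)^{1/\beta}$. If this is not small, the claim is trivial. ∎

### Proof of Proposition 6.6

Let $\hat\delta$ be a left inverse of $\hat\sigma$ as in Section 5.1. Define
$$
f(u,p)=\hat\delta(\sigma_0(u,p),p),\qquad l(h,p)=\int\{f(g_0(z)+h,p)-\hat g(z)\}\,d\lambda(z),
$$
and $r(z,h,p)=f(g_0(z)+h,p)-\hat g(z)-l(h,p)$. The Hölder norms of $f$, $l$ and $\hat g$ are bounded by a constant depending only on $(B,\beta,J)$. Any $B_1$ at least this large will do.

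We have $\hat\delta(\hat s_t(z),P_t)=\hat g(z)+\hat a_t$, and $r$ has mean zero under $\lambda$. Therefore
$$
\int|r(z,h_t,P_t)|^2d\lambda+|l(h_t,P_t)-\hat a_t|^2=\int|\hat\delta(s_t,P_t)-\hat\delta(\hat s_t,P_t)|^2d\lambda\le C\int|s_t-\hat s_t|^2d\lambda. \tag{C.1}
$$
Put $\zeta_p^2=\int\int_{H_p}|r(z,h,p)|^2\,dh\,d\lambda$. By (C.1), Lemma C.1, and Lemma C.2 applied to each $r(z,\cdot)$, we get $\int\zeta_p^2\,dp=O_p(\epsilon^2)$.

Let $\hat Ag_0+\hat b$ be the least-squares affine fit to $\hat g$. The matrix $\hat A$ is bounded and does not depend on $p$. Apply Theorem 6.5 coordinatewise at each $p$ to obtain
$$
\|\hat g-\hat Ag_0-\hat b\|_{L^2(\lambda)}+\|l(h,p)-\hat Ah-c_p\|_{L^2(H_p)}\le C\zeta_p^\kappa
$$
for some vector $c_p$.

Let $\psi_T(p)$ be the average of $l(\cdot,p)$ over $\mathbb B(0,r_0)$. Then $\|\psi_T\|_\beta\le B_1$. Since $\hat Ah$ averages to zero on this ball, $|\psi_T(p)-c_p|\le C\zeta_p^\kappa$. Squaring, integrating over $p$ and using Jensen's inequality gives the claim for $\hat g$, together with
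$$
\|l(h,p)-\hat Ah-\psi_T(p)\|_\Omega=O_p(\epsilon^\kappa).
$$
Lemma C.2 gives the same bound in $\|\cdot\|_T$. Combining it with (C.1) gives the claim for $e_t$.

Finally, $|G(z,h_t,P_t)|\le|\hat s_t(z)-s_t(z)|+C|e_t|$. Lemma C.2 applied to each $G(z,\cdot)$ yields
$$
\int\big(\|G\|_\Omega^2+\|G\|_\times^2\big)d\lambda=O_p(\epsilon^{2\kappa}),\qquad\int\|\nabla_{h,p}G\|_T^2\,d\lambda=O_p(\epsilon^{2\kappa(1-1/\beta)}). \tag{C.2}
$$
∎

## Appendix D. Consistency and the Minimax Rate

**Lemma D.1.** If $(Y_t,P_t)$ are i.i.d., with $Y_t$ a random vector, then over scalar functions $\psi$,
$$
E\sup_{\|\psi\|_J\le1}\Big|\frac1T\sum_tY_t\psi(P_t)-E[Y_t\psi(P_t)]\Big|^2\le\frac{C\,E|Y_t|^2}{T}.
$$

*Proof.* Each $\psi$ extends to a periodic function on a larger cube whose Fourier coefficients satisfy $\sum_\omega(1+|\omega|)^{2J}|\psi_\omega|^2\le C$. By Cauchy–Schwarz, the supremum is at most $C\sum_\omega(1+|\omega|)^{-2J}|\xi_\omega|^2$, where $\xi_\omega$ is the centered sample mean of $Y_t$ times the $\omega$th Fourier mode. Now $E|\xi_\omega|^2\le E|Y_t|^2/T$, and the weights are summable over $\mathbb Z^J$. ∎

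### Proof of Theorem 6.7

Put $\Delta=\hat\psi-\psi_T$, so that $\|\Delta\|_\beta\le2B_1$. At $\psi_T$, the sample moment is
$$
\frac1T\sum_tq^K(W_t)\otimes(\hat Ah_t+e_t).
$$
The part involving $h_t$ is $O_p(\sqrt{K/T})$, because $\hat A$ is bounded and $E[h_t\mid W_t]=0$. The part involving $e_t$ is $O_p(\epsilon^\kappa)$, because the sample Gram matrix of $q^K$ has norm $O_p(1)$ by the matrix Chernoff inequality.

The sample moment at $\hat\psi$ is no larger. Subtracting the two and using Lemma D.1 gives
$$
\big|E[q^K(W)\otimes\Delta(P)]\big|=O_p\big(\sqrt{K/T}+\epsilon^\kappa\big), \tag{D.1}
$$
where the expectation holds $\Delta$ fixed. We also have
$$
\hat h_t=\hat Ah_t+e_t-\Delta(P_t), \tag{D.2}
$$
and therefore
$$
|\hat S_t(z,p)-S_t(z,p)|\le|G(z,h_t,p)|+C\{|e_t|+|\Delta(P_t)|+|\Delta(p)|\}.
$$
Proposition 6.6, (C.2), and Lemma C.2 applied to $\Delta$ show that, with probability tending to one,
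$$
\mathcal L\le C\|\Delta\|_{L^2(\mathcal P)}+O_p(\epsilon^\kappa). \tag{D.3}
$$

(i) Fix $x>0$. The set $\{\|\Delta\|_\beta\le2B_1,\ \|\Delta\|_\infty\ge x\}$ is compact in the sup norm. By completeness and density of the basis, each of its members has $E[q_k(W)\Delta(P)]\ne0$ for some $k$. A finite subcover shows that $|E[q^K\otimes\Delta]|$ is bounded away from zero on this set for all large $K$. Hence (D.1) gives $\|\Delta\|_\infty=o_p(1)$. The claims for $\hat h_t$ and $\mathcal L$ follow from (D.2) and (D.3).

By Proposition 6.6, the function in the statement now tends to zero in $L^2(\mathcal Z\times\Omega)$, and $\hat g-\hat Ag_0-\hat b$ tends to zero in $L^2(\lambda)$. Both lie in fixed Hölder balls, which are compact in $C^1$, and $\Omega$ lies in the closure of its interior. This gives the uniform convergence of the functions and of the derivatives.

The derivative in $h$ gives $\partial_u\hat\sigma\,\hat A=\partial_u\sigma_0+o_p(1)$ at the corresponding arguments. Multiplying by the Jacobian of the left inverse of $\sigma_0$ shows that a bounded matrix times $\hat A$ equals $I+o_p(1)$. This bounds $\hat A^{-1}$.

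(ii) Combine (6.2), (D.1) and (D.3). If $\kappa\beta\ge J$ and $n\ge T^{1/\kappa}$, then $\epsilon^\kappa\le C\sqrt{\log T/T}$, which is $o(\sqrt{K/T})$ for the stated $K$. Every bound used depends only on $g_0$ and the constants in the assumptions, which gives the uniformity. ∎

### Proof of Theorem 6.8

Let $k\asymp T^{1/(2\beta+2\alpha+J)}$ be dyadic. For $\theta\in\{0,1\}^{k^J}$, let $\psi_\theta$ have first coordinate
$$
c_3k^{-\beta}\sum_i\theta_i\phi(kp-i)
$$
and all other coordinates zero. For large $T$, $\|\psi_\theta\|_\infty<r_0/2$. Put $m_\theta(w)=E[\psi_{\theta,1}(P_t)\mid W_t=w]$.

Given $(P_t,W_t)$, draw $a_t$ with density $1+m_\theta(W_t)a_1/v$ relative to the uniform law on $\mathbb B(0,2r_0)$, where $v$ is the variance of one coordinate under that law. With $\Lambda$ the logit map, set
$$
h_t=a_t-\psi_\theta(P_t),\qquad\sigma_0(u,p)=\Lambda(u+\psi_\theta(p)),\qquad F_t=\lambda .
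$$
Then $E[h_t\mid W_t]=0$ and $H_p=\mathbb B(-\psi_\theta(p),2r_0)$. The assumptions hold for large $T$.

Reveal $a_t$ to the statistician. Given $(a_t,P_t,W_t)$, the law of the micro data does not depend on $\theta$. By (6.3), the Kullback–Leibler divergence of the sample law under $\theta$ from that under $0$ is at most
$$
TE[m_\theta(W_t)^2]/v\le Cc_3^2Tk^{-2\beta-2\alpha}\le Cc_3^2k^J .
$$
The Varshamov–Gilbert lemma gives at least $2^{k^J/8}$ values of $\theta$, including $0$, whose functions are $ck^{-\beta}$ apart in $L^2$. For small $c_3$, Theorem 2.5 of Tsybakov (2009) shows that every estimator of $\psi_\theta$ has $L^2$ error at least $ck^{-\beta}/2$, with probability bounded away from zero, under one of them.

It remains to turn an estimator of demand into an estimator of $\psi_\theta$. Let $\delta_\Lambda$ be a Lipschitz map on $\mathbb R^J$ that inverts $\Lambda$ on the relevant bounded set of indices. If $|a_t|<r_0$, then $h_t\in H_p$ for every $p$, and
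$$
\delta_\Lambda(S_t(z,p))=g_0(z)+h_t+\psi_\theta(p).
$$
Each market has $|a_t|<r_0$ with probability $2^{-J}$. Average $\delta_\Lambda(\hat S_t(z,p))$ over $z$ and over these markets, and subtract its integral over $p$. Because $\int\psi_\theta=0$, the result is within $C\mathcal L$ of $\psi_\theta$ in $L^2$, with probability tending to one uniformly in $\theta$. ∎

## Appendix E. Proof of Theorem 6.10

Call an array *negligible* if its root mean square over markets is $o_p(T^{-1/2})$. By Assumption 6.9(i), Lemma C.1, Proposition 6.6 and (C.2), this applies to $e_t$ and to the $L^2(\lambda)$ norms of $\hat s_t-s_t$ and $\nabla_{h,p}G(\cdot,h_t,P_t)$.

Assumption 6.9(i) also forces $\beta>J+1$. Hence the first derivatives of $\hat\sigma$ are Lipschitz. Since $\|\Delta\|_\infty=o_p(1)$ and $\|\Delta\|_\beta\le2B_1$, compact embedding gives $\|\Delta\|_{J+1}=o_p(1)$.

Differentiate $G$ in the chosen price and in $h$, and evaluate at $(h_t,P_t)$. Up to negligible arrays, this gives
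$$
\hat D_t=D_t+\hat\Gamma_t'\,\partial\Delta(P_t),\qquad\hat A'\hat\Gamma_t=\Gamma_t. \tag{E.1}
$$
Put $\varphi_T=\hat A'\hat\varphi$. By (D.2) and (E.1),
$$
\hat\mu=\frac1T\sum_t\{D_t+\varphi_T(W_t)'h_t\}+\frac1T\sum_t\{\hat\Gamma_t'\,\partial\Delta(P_t)-\hat\varphi(W_t)'\Delta(P_t)\}+o_p(T^{-1/2}). \tag{E.2}
$$

*The second sum.* It is at most $I(\hat\varphi)\|\Delta\|_{J+1}$ in absolute value. For $B_2$ large, Theorem 6.7(i) shows that $(\hat A')^{-1}\varphi_0$ is feasible with probability tending to one. On that event, (E.1) gives
$$
I(\hat\varphi)\le C\sup_{\|\psi\|_{J+1}\le1}\Big|\frac1T\sum_t\{\Gamma_t'\,\partial\psi(P_t)-\varphi_0(W_t)'\psi(P_t)\}\Big|+o_p(T^{-1/2}).
$$
The summands have mean zero by Assumption 6.9(ii). Lemma D.1, applied to $\partial\psi$ and to $\psi$, gives $I(\hat\varphi)=O_p(T^{-1/2})$. The second sum in (E.2) is therefore $o_p(T^{-1/2})$.

*The first sum.* For a fixed polynomial $\psi$, apply the bound on $I(\hat\varphi)$ to $\hat A\psi$. By (E.1) and the uniform law of large numbers over a Hölder ball,
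$$
E[(\varphi_T-\varphi_0)(W)'\psi(P)]=o_p(1),
$$
where the expectation holds $\varphi_T$ fixed. The function $\varphi_T$ lies in a fixed compact set, polynomials are dense, and $\varphi_0$ is unique. The finite-subcover argument of Appendix D therefore gives $\varphi_T\to\varphi_0$ in $L^2(W)$ in probability.

Since $\gamma>d_w/2$ and $h_t$ is bounded, the functions $\varphi(W_t)'h_t$, with $\varphi$ in a Hölder ball, form a Donsker class. They all have mean zero. Asymptotic equicontinuity gives
$$
\frac1{\sqrt T}\sum_t(\varphi_T-\varphi_0)(W_t)'h_t=o_p(1).
$$
Hence
$$
\sqrt T(\hat\mu-\mu_0)=\frac1{\sqrt T}\sum_t\{D_t-\mu_0+\varphi_0(W_t)'h_t\}+o_p(1),
$$
and the central limit theorem applies.

Finally, (D.2), (E.1) and the convergence of $\Delta$ and $\varphi_T$ show that $\hat D_t+\hat\varphi(W_t)'\hat h_t$ differs from $D_t+\varphi_0(W_t)'h_t$ by $o_p(1)$ in root mean square. The sample variance is therefore consistent. ∎

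## References

Ahuja, K., J. Hartford, and Y. Bengio (2022). Weakly supervised representation learning with sparse perturbations. arXiv:2206.01101.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Berry, S., A. Gandhi, and P. Haile (2013). Connected substitutes and invertibility of demand. *Econometrica* 81.

Berry, S. and P. Haile (2014). Identification in differentiated products markets using market level data. *Econometrica* 82.

Berry, S. and P. Haile (2024). Nonparametric identification of differentiated products demand using micro data. *Econometrica* 92, with supplement. Earlier version: arXiv:2204.06637.

Blundell, R., X. Chen, and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* 75.

Borusyak, K., J. Chen, P. Hull, and L. Lei (2025). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

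Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Chen, J. (2025). Reinterpreting demand estimation. arXiv:2503.23524.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Cohen, A., M. Davenport, and D. Leviatan (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13.

Compiani, G. (2022). Market counterfactuals and the specification of multiproduct demand: A nonparametric approach. *Quantitative Economics* 13.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, with supplement.

Grigorian, R. (2026). Uniformly consistent semi-nonparametric demand estimation with micro-data. arXiv:2607.21323.

Hall, P. and J. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics* 33.

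Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* 27.

Monardo, J. (2026). Scalable nonparametric demand estimation in differentiated product markets. arXiv:2610.08467.

Narcowich, F., J. Ward, and H. Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation* 74.

Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Severini, T. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

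Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
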